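# A Short Proof That Herding Finds Projections onto Polytopes at Rate $1/t$

Claude

*Autonomous unpublished manuscript*

**Abstract**

Grünewälder (2018, Theorem 2) states that herding approximates the projection of a point onto a polytope with an error of order $1/t$ exactly when a certain balance assumption holds along the run. We give a short, elementary proof of a stronger statement: the rate and the assumption both hold on every run. The proof counts the steps that select a point outside the minimal face containing the projection. After $n$ such steps the accumulated error is at least of order $n$ and at most of order $\sqrt{n+1}$, so both $n$ and the error are bounded. We need no induction on the dimension and no perceptron cycling theorem. The resulting constant is explicit and depends on four lengths only.

## 1. Introduction

Herding approximates a target $y$ in a Hilbert space by an average of points that it selects greedily from a set $S$. These averages lie in the convex hull $C$ of $S$, so the best they can do is to approach the projection $Py$ of $y$ onto $C$. When a ball around $y$ fits into $C$ the analysis is easy. Whichever way the accumulated error points, some element of $S$ pushes back against it. The accumulated error therefore stays bounded, and the error of the average after $t$ steps is of order $1/t$.

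For a proper projection problem no such ball exists. If $S$ is finite, there is still a ball around $Py$ within the smallest face $F$ of $C$ that contains $Py$. Grünewälder (2018) builds on this and regards selections outside $F$ as perturbations. His main theorem characterizes the rate $1/t$ by an assumption on how evenly these perturbations act on $S$. Most of his proof is spent on showing that the algorithm continues to make progress on perturbed steps.

Our observation is that no progress is needed on these steps. It is enough to count them. A run of steps inside $F$, however long, adds at most a constant to the *squared* accumulated error, and so does a single step outside $F$. On the other hand, each step outside $F$ moves the accumulated error a fixed distance in a fixed direction, and no step moves it back. Linear growth is incompatible with square-root growth, so only boundedly many steps leave $F$.

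### 1.1 Literature

Herding is due to Welling (2009). The argument for targets in the interior is that of Chen, Welling, and Smola (2010), and we use it for the steps inside $F$. The comparison of linear with square-root growth comes from the proof of the perceptron convergence theorem (Novikoff, 1962). The separation of steps according to the minimal face is taken from Grünewälder (2018).

The unconditional rate $1/t$ is not itself new. It can be derived from the perceptron cycling theorem (Block and Levin, 1970), which says that a sequence $u_t=u_{t-1}-z_t$ is bounded if the $z_t$ come from a finite set and $\langle u_{t-1},z_t\rangle\ge0$ for all $t$. Gelfand et al. (2010) applied this theorem to herding with $y\in C$. Targets outside $C$ were treated by Chen, Gelfand, and Welling (2014); see also Chen and Welling (2016). To our knowledge, the device of subtracting the drift $y-Py$ from the weights, with which our proof begins, goes back to this line of work.

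That derivation leaves the difficulty inside the cycling theorem. Block and Levin prove it by induction on the dimension. Amaldi and Hauser (2005) obtain explicit bounds from intersections of cylinders. Czerwiński et al. (2026) construct an invariant convex set recursively from chains of subspaces, with a bound on its radius that is exponential in the dimension. For greedy selections, Harks (2026a) constructs an invariant polytope with one facet for each nonempty proper face of the hull of the increments. Harks (2026b) combines this with a differential inclusion argument to obtain the rate $1/t$ for strongly monotone variational inequalities on polytopes, of which projection is a special case. He also shows that the selected vertices eventually lie in the face exposed by the operator at the solution, which can be larger than $F$.

These works cover more general dynamics than we do, and their constructions involve whole families of subspaces or faces. We use a single face, and we do not construct an invariant set.

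### 1.2 Contributions

Our contribution is a *short proof* of the main theorem of Grünewälder (2018), under its original hypotheses and from textbook convexity alone. The new ingredient is a potential that does not increase on steps inside $F$ and increases by a bounded amount on the others. This makes Novikoff's counting argument applicable. The proof shows that the balance assumption *never fails*, and it *bounds the number of selections outside $F$*. Both questions are raised in Section 5 of that paper. We do not consider its separate theorem on line search.

## 2. Projections by Herding

Let $\mathcal H$ be a real Hilbert space and let $C\subset\mathcal H$ be nonempty, compact and convex. Let $S\subseteq C$ be a finite set that contains the extreme points $\operatorname{ex}C$. By the Krein–Milman theorem, $C$ is the convex hull of $S$. The point $Py$ of $C$ nearest to $y\in\mathcal H$ satisfies

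$$\langle y-Py,\,x-Py\rangle\le0\qquad\text{for all }x\in C. \tag{1}$$

**Algorithm 1.** Start from $w_0=y$ and repeat for $t=1,2,\dots$

1. [Select] Take any $x_t\in\arg\max_{x\in S}\langle w_{t-1},x\rangle$.
2. [Update] Put $w_t=w_{t-1}+y-x_t$.

The approximation after $t$ steps is $p_t=(x_1+\dots+x_t)/t$, and its error is $\|p_t-Py\|$.

### 2.1 Rate of Convergence

**The minimal face.** A face of $C$ is a convex subset that contains $x,x'\in C$ whenever it contains $\theta x+(1-\theta)x'$ for some $\theta\in(0,1)$. Let $F$ be the smallest face containing $Py$, and put

$$C_c=C-Py,\qquad F_c=F-Py,\qquad V=\operatorname{span}C_c,\qquad U_F=\operatorname{span}F_c.$$

The space $V$ has finite dimension. We write $P_C$ and $P_F$ for the orthogonal projections onto $V$ and $U_F$. The following standard facts say that there is room around $Py$ inside $F$, and a gap between $F$ and the rest of $S$. All proofs are in Section 4.

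**Lemma 1** *There are $\delta,\gamma>0$ and $a\in\mathcal H$ with $\|a\|\le1$ such that*

*(a) every $v\in U_F$ with $\|v\|\le\delta$ lies in $C_c$;*

*(b) $\langle a,x-Py\rangle=0$ for $x\in S\cap F$, and $\langle a,x-Py\rangle\ge\gamma$ for $x\in S\setminus F$.*

Applying (a) to $v$ and $-v$ gives, for every $e\in\mathcal H$,

$$\langle e,z\rangle\le0\ \text{ for all }z\in C_c\quad\Longrightarrow\quad e\perp U_F. \tag{2}$$

**The balance assumption.** We recall the assumption of Grünewälder (2018). Call an orthogonal decomposition $V=U_F\oplus U_\delta\oplus U_b$ *admissible* if it has the following properties, where $P_\delta$ and $P_b$ are the orthogonal projections onto $U_\delta$ and $U_b$.

- (D1) $P_\delta C_c$ contains a ball of $U_\delta$ around $0$.
- (D2) $U_b$ has an orthonormal basis each of whose elements $e$ satisfies $\{0\}\ne\{\langle e,z\rangle:z\in C_c\}\subset(-\infty,0]$.
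- (D3) $P_C(y-Py)\in U_b$.

Any of the three subspaces may be $\{0\}$. Let $D$ be the set of elements of $S\setminus F$ that the algorithm selects infinitely often.

**Assumption 1.** *For some admissible decomposition, and for all $x,x'\in D$, there are finite $\Delta$ and $t'$ with*
$$\langle-P_bw_t,\,x-Py\rangle\le\Delta\,\langle-P_bw_t,\,x'-Py\rangle\qquad\text{for all }t\ge t'.$$

**The theorem.** Fix any $\delta,\gamma,a$ as in Lemma 1, and any $R>0$ with $\|x-Py\|\le R$ for all $x\in S$. Define

$$\rho=R+\frac{R^2}{2\delta},\qquad b=2\|Py\|+\rho\Big(1+\frac{3R}{\gamma}\Big).$$

**Theorem 2** *Let $C\subset\mathcal H$ be nonempty, compact and convex, let $S$ be finite with $\operatorname{ex}C\subseteq S\subseteq C$, and let $y\in\mathcal H$. For every run of Algorithm 1, however ties are broken,*

*(A) $\|p_t-Py\|\le b/t$ for all $t\ge1$;*

*(B) there are at most $b/\gamma$ indices $t$ with $x_t\notin F$;*

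*(C) Assumption 1 holds.*

*In particular, the error is bounded by a constant multiple of $1/t$ for all $t\ge1$ if, and only if, Assumption 1 holds.*

The last sentence is Theorem 2 of Grünewälder (2018). Its "if" direction follows from (A), and its "only if" direction from (C).

### 2.2 Examples

The constant is easy to evaluate on the two standard polytopes. We compare it with Corollaries 7 and 8 of Grünewälder (2018), where $\delta$ is called $\delta_F$.

**Hypercube.** Let $S=\{0,1\}^d$, and suppose that exactly $m\ge1$ coordinates of $Py$ lie in $\{0,1\}$. Let $a$ have the entry $1/\sqrt m$ where $Py$ is $0$, the entry $-1/\sqrt m$ where $Py$ is $1$, and zeros elsewhere. We can take $\gamma=1/\sqrt m$ and $R=\sqrt d$, which gives
$$b\le2\sqrt d+\Big(\sqrt d+\frac d{2\delta}\Big)\big(1+3\sqrt{dm}\big).$$
The coefficient of $1/\delta$ is of order $d^{3/2}m^{1/2}$, compared with $d^2$ in Corollary 7.

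**Simplex.** Let $S$ be the standard basis $\{e_1,\dots,e_d\}$ of $\mathbb R^d$, and suppose that $Py$ has support $I$ of size $k$. We can take $a=-k^{-1/2}\sum_{i\in I}e_i$, $\gamma=1/\sqrt k$ and $R=\sqrt2$, which gives
$$b\le2+\big(\sqrt2+1/\delta\big)\big(1+3\sqrt{2k}\big).$$
The coefficient of $1/\delta$ is of order $\sqrt k$, compared with $d$ in Corollary 8.

## 3. Discussion and Open Problems

For (A) and (B), the finiteness of $S$ matters only through Lemma 1. Both statements therefore remain true for a compact set $S$ with closed convex hull $C$, whenever the conclusions of that lemma hold. An example is a cylinder, with $S$ its two boundary circles and $Py$ in the relative interior of one of its bases. Our argument gives no bound when there is no gap $\gamma$. It also relies on the greedy choice of $x_t$, so it does not reprove the general cycling theorem.

Statement (B) limits how often the algorithm leaves $F$, but not how late it can do so. We do not know whether the dependence of (A) and (B) on $\delta$ and $\gamma$ is optimal.

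## 4. The Proofs of the Lemma and the Theorem

Besides (1), we use two textbook facts about a finite-dimensional Euclidean space (Rockafellar, 1970, Sections 19 and 11). First, the convex hull of a finite set is an intersection of finitely many closed half-spaces. Second, if $0$ belongs to a convex set $K$ but not to its interior, then some unit vector $e$ satisfies $\langle e,z\rangle\le0$ for all $z\in K$.

### 4.1 The Lemma

**Proof of Lemma 1** Write $C_c=\{z\in V:\langle a_j,z\rangle\ge-c_j\text{ for }j=1,\dots,l\}$. All $c_j$ are nonnegative because $0\in C_c$. Put
$$J=\{j:c_j=0\},\qquad L=\{z\in V:\langle a_j,z\rangle=0\text{ for all }j\in J\},$$
and let $a$ be a positive multiple of $\sum_{j\in J}a_j$ with $\|a\|\le1$. On $C_c$ the functional $\langle a,\cdot\rangle$ is nonnegative and vanishes exactly on $C_c\cap L$. So $C_c\cap L$ is a face of $C_c$ containing $0$.

The inequalities with $j\notin J$ are strict at $0$. Hence $C_c$ contains a closed ball of $L$ around $0$, of some radius $\delta>0$. In particular, if $z\in C_c\cap L$ then $-\varepsilon z\in C_c$ for small $\varepsilon>0$, so every face containing $0$ contains $z$. Thus $F_c=C_c\cap L$ and $U_F=L$, which gives (a). For (b), choose $\gamma>0$ below the finitely many positive numbers $\langle a,x-Py\rangle$, $x\in S\setminus F$. ■

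### 4.2 The Theorem

The proof consists of four claims. The argument for each is enclosed between **P** and **Q**.

**Proof of Theorem 2** Put
$$g=y-Py,\qquad z_t=x_t-Py,\qquad s_t=z_1+\dots+z_t,\qquad u_t=Py-s_t,$$
with $s_0=0$. Then $w_t=u_t+(t+1)g$ for $t\ge0$. For $t\ge1$ we have $u_t=u_{t-1}-z_t$ and $s_t=t(p_t-Py)$. Let $n_t$ be the number of indices $i\le t$ with $x_i\notin F$.

**(i)** *For all $t\ge1$,*
$$\|u_t\|^2\le\|u_{t-1}\|^2-2\delta\|P_Fu_{t-1}\|+R^2. \tag{3}$$

**P** By (1) and (2), $\langle g,z_t\rangle\le0$ and $g\perp U_F$. The vector $z_t$ maximizes $\langle w_{t-1},\cdot\rangle$ over $S-Py$, and hence over its convex hull $C_c$. By Lemma 1(a), every $v\in U_F$ with $\|v\|\le\delta$ therefore satisfies
$$\langle u_{t-1},z_t\rangle\ge\langle w_{t-1},z_t\rangle\ge\langle w_{t-1},v\rangle=\langle u_{t-1},v\rangle.$$
Maximizing over $v$ gives $\langle u_{t-1},z_t\rangle\ge\delta\|P_Fu_{t-1}\|$. Now expand $\|u_{t-1}-z_t\|^2$. **Q**

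**(ii)** *For all $t\ge0$,*
$$\|u_t\|^2\le\|Py\|^2+\rho^2+3\rho R\,n_t. \tag{4}$$

**P** Let $h(r)=\max\{\rho^2-r^2,0\}$. We use a potential which, by Pythagoras' theorem, can be written in two ways:
$$\Phi(u)=\|u-P_Fu\|^2+\max\{\|P_Fu\|^2,\rho^2\}=\|u\|^2+h(\|P_Fu\|).$$

If $x_t\in F$, use the first expression. Since $z_t\in U_F$, its first term does not change. If $\|P_Fu_{t-1}\|\ge R^2/(2\delta)$, then (3) gives $\|u_t\|\le\|u_{t-1}\|$, and hence $\|P_Fu_t\|\le\|P_Fu_{t-1}\|$. Otherwise $\|P_Fu_t\|\le R^2/(2\delta)+R=\rho$. In both cases $\Phi(u_t)\le\Phi(u_{t-1})$.

If $x_t\notin F$, use the second expression. Its first term grows by at most $R^2$, by (3). Its second term grows by at most $2\rho R$, because $h$ is $2\rho$-Lipschitz and $\|z_t\|\le R$. Since $R\le\rho$, we get $\Phi(u_t)\le\Phi(u_{t-1})+3\rho R$.

Thus $\|u_t\|^2\le\Phi(u_t)\le\Phi(u_0)+3\rho Rn_t$, and $\Phi(u_0)\le\|Py\|^2+\rho^2$. **Q**

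**(iii)** *For all $t\ge1$ we have $\gamma n_t\le\|s_t\|\le b$. Hence (A) and (B) hold.*

**P** Lemma 1(b) gives $\gamma n_t\le\langle a,s_t\rangle\le\|s_t\|$. Together with $u_t=Py-s_t$ and (4), this yields
$$\|s_t\|^2-2\|Py\|\,\|s_t\|\le\|u_t\|^2-\|Py\|^2\le\rho^2+\frac{3\rho R}{\gamma}\,\|s_t\|.$$
If $\|s_t\|\ge\rho$, division by $\|s_t\|$ gives $\|s_t\|\le2\|Py\|+\rho+3\rho R/\gamma=b$. Otherwise $\|s_t\|<\rho\le b$. **Q**

**(iv)** *Assumption 1 holds.*

**P** By (B) the set $D$ is empty, so every admissible decomposition meets the requirement. It remains to show that one exists.

Let $N=\{e\in V:\langle e,z\rangle\le0\text{ for all }z\in C_c\}$. Then $P_Cg\in N$ by (1), and $N\perp U_F$ by (2). Choose a maximal orthonormal subset $E$ of $N$, possibly empty, which includes $P_Cg/\|P_Cg\|$ if $P_Cg\ne0$. Let $U_b=\operatorname{span}E$, and let $U_\delta$ be the orthogonal complement of $U_F\oplus U_b$ in $V$.

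Property (D3) holds by construction. Property (D2) holds because $E\subset N$ and no unit vector of $V$ is orthogonal to all of $C_c$. If (D1) failed, some unit vector $e\in U_\delta$ would satisfy $\langle e,z\rangle=\langle e,P_\delta z\rangle\le0$ for all $z\in C_c$. Then $e\in N$ and $e\perp E$, contradicting the maximality of $E$. **Q** ■
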